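# Reducing Robust Semidefinite Programs to Their Scalar Case with Polynomial Overhead at Fixed Additive Accuracy

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider robust semidefinite programs whose $m\times m$ constraint is a sparse polynomial in many uncertain parameters. We show that any safe semidefinite approximation of scalar constraints can be converted into one for matrix constraints with the same monomials and parameter region. The error increases by $\varepsilon$, and the size is multiplied by $m^{O(1/\varepsilon^2)}$ times a fixed polynomial in the number of monomials. Errors are additive eigenvalue margins, relative to a weighted norm of the coefficients whose weights are fixed in advance. The construction replaces the division of the parameter region by a partition of unity indexed by walks on an expander graph. For every fixed $\varepsilon$, it gives approximations of polynomial size for affine uncertainty in a box or a ball, and for correlatively sparse uncertainty in a box with cliques of bounded size. Using a recent rank bound of Pelleriti and Pokutta, we show that the exponent $1/\varepsilon^2$ is optimal up to a factor $O(\log(1/\varepsilon))$.**

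## I. Introduction

In a robust semidefinite program (robust SDP), a linear cost is minimized under a linear matrix inequality (LMI) that must hold for every value of an uncertain parameter. Such problems are basic in robust control [4]. They are NP-hard even when the parameter enters affinely [1], [2]. One therefore replaces the constraint by a safe approximation, that is, by ordinary LMIs that imply it. The central question is how large these LMIs must be to attain a prescribed error.

The classical approximations [2], [3] have polynomial size, but their error cannot be adjusted. Asymptotically exact ones are obtained from sums of squares (SOS) of increasing degree [5], or by dividing the parameter region [6]. Following Oishi and Isaka [7], Jennawasin [8] used the monomials present in the constraint to select small SOS bases, and proved an error bound proportional to the radius of the subregions. With $p$ parameters, however, a division of radius $\varepsilon$ has on the order of $\varepsilon^{-p}$ subregions, however sparse the constraint is.

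For scalar constraints, this growth can often be avoided through correlative sparsity [9], [10]. Jennawasin pointed out that this method lacked both an error bound and an extension to robust SDPs. Error bounds are now available in the scalar case [11], [12]. The direct matrix extension, on the other hand, does not converge in general [13], although it does under a commutation hypothesis [14]. Treating $v^{\mathrm T}Fv$ as a scalar polynomial in $v$ and the parameters adds $m$ variables to every clique, which makes the scalar size bounds exponential in $m$.

We prove that, at fixed additive accuracy, passing from scalar to matrix constraints costs only a polynomial factor, for every sparsity pattern and every bounded parameter region. Errors are measured relative to a weighted coefficient norm. Given a priori bounds on the norms of the coefficient matrices, the weights can be chosen so that this norm is at most the sum of the bounds. The results are as follows.

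- With $t$ monomials, a scalar approximation of error $\delta$ and size $s$ yields a matrix approximation of error $\delta+\varepsilon$ and size $t(s+t^3)m^{O(1/\varepsilon^2)}$ (Theorem 1).
- For correlatively sparse robust SDPs on a box, with fixed clique size and fixed $\varepsilon$, the size is polynomial in $p$, $t$, $m$ and the logarithm of the degree (Corollary 2). This supplies an extension and an error bound of the kind asked for in [8]. Affine uncertainty in a box or a ball is also covered (Corollary 3).
- For affine uncertainty in a box, with $\varepsilon$ small and $m,p$ large, every approximation of error $\varepsilon$ has size $m^{\Omega(1/(\varepsilon^2\log(1/\varepsilon)))}$ (Theorem 2). This result alone relies on the preprint [21].

The closest earlier techniques concern tensor norms and quantum separability. There, additive errors of order $\sqrt{\log m/r}$ are obtained from $r$ rounds of conditioning in an SDP hierarchy [15], [16], or by enumerating samples of $r$ terms as in Maurey's method [17]. Using all samples costs $t^r$, which is quasi-polynomial for the required $r$. The matrix expander Chernoff bound of Garg, Lee, Song and Srivastava [18] shows that far fewer samples suffice for estimation. A safe approximation needs more, because the SDP itself must certify that the estimate is good at every parameter value. Our contribution is a reduction of the matrix constraint to scalar constraints and one comparison of two samples, together with an SOS certificate for that comparison in a monomial basis of polynomial size.

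Section II defines approximations and their error. Section III gives the construction and proves the main theorem. Section IV treats examples, Section V proves the lower bound, and Section VI concludes.

We write $\theta^\alpha=\theta_1^{\alpha_1}\cdots\theta_p^{\alpha_p}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $A\succeq O$ means that $A$ is positive semidefinite. For symmetric $A$, $\operatorname{abs}(A)=(A^2)^{1/2}$. The letter $C$ denotes absolute constants, which may differ between occurrences.

## II. Preliminaries

### A. Semidefinite descriptions and sums of squares

A set has *size* at most $s$ if it is a projection of the solution set of linear equations and of LMIs whose orders sum to at most $s$. A scalar inequality is an LMI of order one.

Let $u(\theta)$ be a vector of monomials. A polynomial is *SOS with respect to $u$* if it equals $u^{\mathrm T}Zu$ for some $Z\succeq O$. The set of these polynomials has size at most the length of $u$.

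### B. A robust SDP and its approximations

Let $S\subset\mathbb Z_+^p\setminus\{0\}$ have $t\ge1$ elements, and let $\Theta\subseteq[-1,1]^p$ be nonempty. Scaling the parameters brings any bounded region into this cube without changing $S$. Let $\mathcal P^m$ be the space of polynomials
$$F(\theta)=F_0+\sum_{\alpha\in S}F_\alpha\theta^\alpha$$
with real symmetric $m\times m$ coefficients. We consider
$$\text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad F(x,\theta)\succeq O\quad\forall\theta\in\Theta, \tag{1}$$
where $F(x,\cdot)\in\mathcal P^m$ is affine in $x$. Its optimal value is denoted by $v_{\rm opt}$.

Fix weights $w_\alpha>0$ with $\sum_{\alpha\in S}w_\alpha=1$, and define the seminorm
$$\sigma_w(F)=\Big\|\sum_{\alpha\in S}F_\alpha^2/w_\alpha\Big\|^{1/2}.$$
If $\|F_\alpha\|\le L_\alpha$ and $w_\alpha$ is proportional to $L_\alpha$, then $\sigma_w(F)\le\sum_\alpha L_\alpha$. For a unit vector $v$ and for $f\in\mathcal P^1$, the Cauchy–Schwarz inequality gives
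$$\sigma_w(v^{\mathrm T}Fv)\le\sigma_w(F),\qquad \sum_{\alpha\in S}|f_\alpha|\le\sigma_w(f). \tag{2}$$

**Definition 1:** A set $\mathcal M\subseteq\mathcal P^m$ is an *$\varepsilon$-approximation* if

(a) every $F\in\mathcal M$ is positive semidefinite on $\Theta$;

(b) $F+\gamma I\in\mathcal M$ whenever $F\in\mathcal P^m$ is positive semidefinite on $\Theta$ and $\gamma\ge\varepsilon\sigma_w(F)$.

It is called *scalar* when $m=1$.

The associated approximate problem is
$$P(\mathcal M):\quad\text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad F(x,\cdot)\in\mathcal M .$$
It is an ordinary SDP when $\mathcal M$ has finite size, and its feasible points are feasible for (1).

## III. The Proposed Approach

### A. Constructing the approximate problem

Put $N=\lceil\sqrt{2t}\,\rceil^2$, so that $2t\le N\le4t$. Choose integers $k_\alpha\ge(N-t)w_\alpha$ with sum $N$. Label the vertices $a=1,\dots,N$ by exponents $\alpha(a)\in S$, using each $\alpha$ exactly $k_\alpha$ times. Note that $k_\alpha\ge Nw_\alpha/2$. For $s=\pm1$, define
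$$z_a(\theta)=\theta^{\alpha(a)},\qquad q_{a,s}(\theta)=\frac{1+sz_a(\theta)}2 .$$

Take a symmetric stochastic $N\times N$ matrix $P$, with at most $D$ nonzero entries in each row, such that
$$\|P-N^{-1}\mathbf 1\mathbf 1^{\mathrm T}\|^2\le 1/5. \tag{3}$$
Since $N$ is a square, a fixed power of the walk matrix of the Margulis–Gabber–Galil expander has these properties, with $D$ an absolute constant [22, Sec. 8].

Fix $r\ge1$. Let $\Omega$ be the set of *signed walks* $\omega=((a_1,s_1),\dots,(a_r,s_r))$, where $s_j=\pm1$ and $P_{a_ja_{j+1}}>0$. Thus $|\Omega|\le N(2D)^r$. Define
$$b_\omega(\theta)=\frac1N\prod_{j=1}^{r-1}P_{a_ja_{j+1}}\prod_{j=1}^r q_{a_j,s_j}(\theta).$$
These polynomials are nonnegative on $\Theta$. For any matrices $X_1,\dots,X_N$ and any $j$, they satisfy the polynomial identities
$$\sum_\omega b_\omega=1,\qquad \sum_\omega b_\omega X_{a_j}=\frac1N\sum_aX_a,\qquad \sum_\omega b_\omega s_jX_{a_j}=\frac1N\sum_a z_aX_a. \tag{4}$$
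They form a partition of unity, which takes the place of a division of $\Theta$.

Let $u(\theta)$ list the distinct monomials
$$\prod_{j\in J}z_{a_j}\prod_{j\in J'}z_{a'_j},\qquad J,J'\subseteq\{1,\dots,r\},$$
where $(a_j)$ and $(a'_j)$ range over the walks with $r$ vertices. Its length is at most $|\Omega|^2$. Let $\mathcal C_r$ be the convex cone of polynomials
$$\sum_{\omega,\omega'\in\Omega}c_{\omega\omega'}\,b_\omega b_{\omega'}+\sum_{a,s,a',s'}q_{a,s}\,q_{a',s'}\,\psi_{asa's'}, \tag{5}$$
where the $c_{\omega\omega'}$ are nonnegative numbers and each $\psi_{asa's'}$ is SOS with respect to $u$. Since $q_{a,1}+q_{a,-1}=1$, this cone contains every SOS with respect to $u$, including the nonnegative constants.

Given $\mathcal K\subseteq\mathcal P^1$, let $\mathcal M_r(\mathcal K)$ consist of those $F\in\mathcal P^m$ that admit a polynomial identity
$$F=\sum_{\omega\in\Omega}b_\omega\,(Z_\omega+f_\omega I)+gI,\qquad Z_\omega\succeq O,\quad f_\omega\in\mathcal K,\quad g\in\mathcal C_r, \tag{6}$$
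with constant matrices $Z_\omega$. Matching coefficients turns (6) into linear equations.

### B. An upper bound on the approximation error

**Theorem 1:** Let $\mathcal K$ be a scalar $\delta$-approximation, where $\delta\ge0$, and let $m\ge2$. Then $\mathcal M_r(\mathcal K)$ is a $\big(\delta+20\sqrt{\ln m/r}\,\big)$-approximation of size at most
$$C^r\,t\,(\operatorname{size}\mathcal K+m+t^3).$$
In particular, for $0<\varepsilon\le1$, the choice $r=\lceil400\varepsilon^{-2}\ln m\rceil$ gives a $(\delta+\varepsilon)$-approximation of size at most
$$t\,(\operatorname{size}\mathcal K+t^3)\,m^{C/\varepsilon^2}.$$

**Corollary 1:** In the setting of Theorem 1, suppose that (1) has an optimal solution $x^*$, and that $F(\bar x,\theta)\succeq\nu I$ on $\Theta$ for some $\bar x$ and $\nu>0$. Let $\Sigma$ be the larger of $\sigma_w(F(x^*,\cdot))$ and $\sigma_w(F(\bar x,\cdot))$, and put $\varepsilon_r=\delta+20\sqrt{\ln m/r}$. If $\varepsilon_r\Sigma\le\nu$, then
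$$0\le\inf P(\mathcal M_r(\mathcal K))-v_{\rm opt}\le\frac{\Sigma\,(c^{\mathrm T}\bar x-v_{\rm opt})}{\nu}\,\varepsilon_r .$$

*Proof:* Put $\lambda=\varepsilon_r\Sigma/\nu$ and $x=(1-\lambda)x^*+\lambda\bar x$. Then $F(x,\cdot)-\varepsilon_r\Sigma I$ is positive semidefinite on $\Theta$ and has seminorm at most $\Sigma$. Hence $F(x,\cdot)\in\mathcal M_r(\mathcal K)$. ∎

**Remark 1:** The scalar hypothesis is necessary. If $\mathcal M$ is an $\varepsilon$-approximation, then $\{f: fI\in\mathcal M\}$ is a scalar one of no larger size. Thus a family of triples $(S,\Theta,w)$ has approximations of polynomial size at every fixed accuracy if and only if it has scalar ones.

**Remark 2:** The construction is deterministic and depends on the coefficient matrices only through the choice of $w$. Apart from the $|\Omega|$ copies of the description of $\mathcal K$, its numbers of variables and equations are polynomial in $t$, $m$ and $2^r$.

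### C. Proof of the main theorem

Each signed walk gives an estimate of $F$. We apply $\mathcal K$ along the lowest eigenvector of that estimate. What remains is bounded by the average discrepancy between two estimates, and we certify in $\mathcal C_r$ that this average is small.

The first lemma is an operator-norm form of the multi-matrix Golden–Thompson inequalities of [19] and [18]. We include a short proof.

**Lemma 1:** Let $Y_1,\dots,Y_r$ be real symmetric, let $\eta>0$, and put $\Phi(\zeta)=e^{\zeta Y_r}\cdots e^{\zeta Y_1}$. Let $\mu$ be the probability measure $\frac12\cos\varphi\,d\varphi$ on the half-circle $\zeta=\eta e^{i\varphi}$, $|\varphi|\le\pi/2$. Then
$$\lambda_{\max}\Big(\sum_jY_j\Big)\le\frac{2}{\pi\eta}\int\ln\operatorname{tr}\big(\Phi(\zeta)\Phi(\zeta)^*\big)\,d\mu(\zeta).$$

*Proof:* The function $U(\zeta)=\ln\|\Phi(\zeta)\|$ is continuous and subharmonic. It vanishes on the imaginary axis, where $\Phi$ is unitary. Let $V$ be harmonic in the disc $|\zeta|<\eta$, with boundary values $U(\zeta)$ on the right half-circle and $-U(-\bar\zeta)$ on the left. By symmetry, $V$ vanishes on the imaginary diameter. The maximum principle gives $U\le V$ on the right half-disc.

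For real $y\downarrow0$ we have $U(y)=y\lambda_{\max}(\sum_jY_j)+O(y^2)$. Therefore $\lambda_{\max}(\sum_jY_j)$ is at most the derivative of $V$ at $0$ in the real direction. By the Poisson formula, this derivative equals
$$\frac1{\pi\eta}\int_0^{2\pi}V(\eta e^{i\varphi})\cos\varphi\,d\varphi=\frac4{\pi\eta}\int U\,d\mu .$$
Finally, $\|\Phi\|^2\le\operatorname{tr}\Phi\Phi^*$. ∎

For scalar polynomials, write $f\sqsubseteq g$ when $g-f\in\mathcal C_r$. The next lemma follows the transfer-operator method of [20] and [18], and realizes every step in $\mathcal C_r$. See [27] for related probabilistic bounds in terms of the variance.

**Lemma 2:** Let $\eta,\sigma>0$, and let $T_1,\dots,T_N$ be symmetric $m\times m$ matrices with
$$\|T_a\|\le\frac1{8\eta},\qquad \frac1N\sum_aT_a^2\preceq\sigma^2I.$$
Put $\hat T_\omega=r^{-1}\sum_js_jT_{a_j}$. Then
$$\sum_{\omega,\omega'}b_\omega b_{\omega'}\,\lambda_{\max}(\hat T_{\omega'}-\hat T_\omega)\ \sqsubseteq\ \frac2\pi\Big(\frac{\ln m}{\eta r}+96\eta\sigma^2\Big).$$

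*Proof:* *Step 1: a single transition.* For $\mathbf a=(a,a')$ and $\mathbf s=(s,s')$, put
$$q_{\mathbf{as}}=q_{a,s}q_{a',s'},\qquad Y_{\mathbf{as}}=s'T_{a'}-sT_a,\qquad \mathrm E[\,\cdot\,]=N^{-2}\sum_{\mathbf a,\mathbf s}q_{\mathbf{as}}(\theta)\,[\,\cdot\,].$$
Then $\mathrm E\,Y_{\mathbf{as}}=O$ identically in $\theta$. On quantities independent of $\mathbf s$, $\mathrm E$ is the uniform average over $\mathbf a$.

Let $\mathcal H$ be the real space of Hermitian $m\times m$ matrices, with inner product $\langle G,H\rangle=\operatorname{tr}GH$ and norm $|\cdot|$. Fix $\zeta$ of modulus $\eta$. Suppressing the subscript $\mathbf{as}$, define operators on $\mathcal H$ by
$$\mathcal AG=e^{\zeta Y}Ge^{\bar\zeta Y},\qquad \mathcal NG=2\operatorname{Re}\zeta\,(YG+GY).$$
The operator $\mathcal N$ is self-adjoint, its norm is at most $4\eta\|Y\|\le1$, and $\mathcal A^*\mathcal A=e^{\mathcal N}$. Since $e^y\le1+y+y^2$ on $[-1,1]$, all $G,H\in\mathcal H$ satisfy
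$$\begin{aligned}|\mathcal A(G+H)|^2&\le|G+H|^2+\langle G+H,\mathcal N(G+H)\rangle+|\mathcal N(G+H)|^2\\&\le|G|^2+2\langle G,H\rangle+\langle G,\mathcal NG\rangle+3|\mathcal NG|^2+5|H|^2.\end{aligned} \tag{7}$$
Moreover, $Y^2\preceq2(T_a^2+T_{a'}^2)$ gives
$$|\mathcal NG|^2\le16\eta^2\operatorname{tr}(GY^2G)\le32\eta^2\operatorname{tr}\big(G(T_a^2+T_{a'}^2)G\big). \tag{8}$$

*Step 2: iteration in $\mathcal C_r$.* Define $\mathcal H$-valued polynomials by $G_0(\mathbf a)=I$ and, for $0\le j<r$,
$$H_j(\mathbf a)=\sum_{\mathbf b}(P\otimes P)_{\mathbf{ab}}\,G_j(\mathbf b),\qquad G_{j+1}(\mathbf a)=\sum_{\mathbf s}q_{\mathbf{as}}\,\mathcal A_{\mathbf{as}}H_j(\mathbf a).$$
Put $\bar G_j=\mathrm E\,G_j$. Every shorter walk extends to one with $r$ vertices, so the coordinates of all these polynomials lie in the span of $u$.

We use the following rule. A nonnegative quadratic form with constant coefficients, evaluated at such polynomials, is SOS with respect to $u$. It therefore belongs to $\mathcal C_r$, and so does its product with any $q_{\mathbf{as}}$.

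First, $\sum_{\mathbf s}q_{\mathbf{as}}=1$ gives
$$\mathrm E|\mathcal AH_j|^2-\mathrm E|G_{j+1}|^2=\mathrm E|\mathcal AH_j-G_{j+1}|^2\in\mathcal C_r .$$
Next apply the rule to (7) and (8), with $G=\bar G_j$ and $H=H_j(\mathbf a)-\bar G_j$, and take $\mathrm E$. The terms $\mathrm E\langle G,H\rangle$ and $\mathrm E\langle G,\mathcal NG\rangle$ vanish identically. Applying the rule also to the bound $N^{-1}\sum_aT_a^2\preceq\sigma^2I$, we obtain
$$\mathrm E|\mathcal AH_j|^2\sqsubseteq(1+192\eta^2\sigma^2)\,|\bar G_j|^2+5\,\mathrm E|H_j-\bar G_j|^2 .$$
The matrix $P\otimes P$ satisfies the analogue of (3), so
$$5\,\mathrm E|H_j-\bar G_j|^2\sqsubseteq\mathrm E|G_j-\bar G_j|^2 .$$
Since $\mathrm E|G_j|^2=|\bar G_j|^2+\mathrm E|G_j-\bar G_j|^2$, these relations combine to
$$\mathrm E|G_{j+1}|^2\sqsubseteq(1+192\eta^2\sigma^2)\,\mathrm E|G_j|^2 .$$
With $\kappa=(1+192\eta^2\sigma^2)^{r/2}$, induction gives $\mathrm E|G_r|^2\sqsubseteq\kappa^2m$. Hence
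$$2\kappa\,(\kappa m-\operatorname{tr}\bar G_r)=\big(\kappa^2m-\mathrm E|G_r|^2\big)+\mathrm E|G_r-\kappa I|^2\in\mathcal C_r .$$

Let $\Phi_{\omega\omega'}$ be the product in Lemma 1 for $Y_j=s'_jT_{a'_j}-s_jT_{a_j}$. Expanding the recursion gives $\bar G_r=\sum b_\omega b_{\omega'}\Phi_{\omega\omega'}\Phi_{\omega\omega'}^*$. We have thus shown
$$\sum_{\omega,\omega'}b_\omega b_{\omega'}\operatorname{tr}\big(\Phi_{\omega\omega'}(\zeta)\Phi_{\omega\omega'}(\zeta)^*\big)\sqsubseteq\kappa m. \tag{9}$$

*Step 3: eigenvalues.* Lemma 1 and $\ln y\le\ln(\kappa m)-1+y/(\kappa m)$ give the numerical inequalities
$$\lambda_{\max}(\hat T_{\omega'}-\hat T_\omega)\le\frac2{\pi\eta r}\Big(\ln(\kappa m)-1+\frac1{\kappa m}\int\operatorname{tr}\big(\Phi_{\omega\omega'}\Phi_{\omega\omega'}^*\big)\,d\mu\Big).$$
Multiply them by $b_\omega b_{\omega'}$ and add. By the first sum in (5), the result holds in the order $\sqsubseteq$. Relation (9) may be integrated against $\mu$, because the mean of a bounded random vector in a finite-dimensional convex set belongs to that set. We obtain the upper bound $2\ln(\kappa m)/(\pi\eta r)$ in the order $\sqsubseteq$. Since $\ln\kappa\le96r\eta^2\sigma^2$, the lemma follows. ∎

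*Proof of Theorem 1:* Every term of (6) is positive semidefinite on $\Theta$, so Definition 1(a) holds. The size is at most
$$|\Omega|(m+\operatorname{size}\mathcal K)+(4N^2+1)|\Omega|^2,$$
which gives the stated bounds.

To prove (b), let $F\succeq O$ on $\Theta$ and $\gamma\ge(\delta+20\sqrt{\ln m/r})\,\sigma_w(F)$. If $\sigma_w(F)=0$, take $Z_\omega=F+\gamma I$, $f_\omega=0\in\mathcal K$ and $g=0$. Otherwise put
$$\sigma=\sqrt2\,\sigma_w(F),\qquad \eta=\frac1{11\sigma}\sqrt{\frac{\ln m}r},\qquad \rho=8\eta\sigma^2,\qquad X_a=\frac N{k_{\alpha(a)}}F_{\alpha(a)}.$$
Then $F=F_0+N^{-1}\sum_az_aX_a$ and $N^{-1}\sum_aX_a^2\preceq\sigma^2I$.

Split $X_a=T_a+R_a$ spectrally, with $T_a$ retaining the eigenvalues of modulus at most $1/(8\eta)$. The $T_a$ satisfy the hypotheses of Lemma 2. Also $\operatorname{abs}(R_a)\preceq8\eta X_a^2$, so $\bar R:=N^{-1}\sum_a\operatorname{abs}(R_a)\preceq\rho I$. Consequently
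$$R^\pm_\omega:=\rho I-\bar R+\operatorname{abs}(R_{a_1})\pm s_1R_{a_1}\succeq O .$$
By (4),
$$F+\rho I=\sum_\omega b_\omega(F_0+\hat T_\omega+R^+_\omega),\qquad F-\rho I=\sum_\omega b_\omega(F_0+\hat T_\omega-R^-_\omega). \tag{10}$$

Let $\lambda_\omega$ be the smallest eigenvalue of $F_0+\hat T_\omega$, with unit eigenvector $v_\omega$. Choose
$$Z_\omega=F_0+\hat T_\omega-\lambda_\omega I+R_\omega^+,\qquad f_\omega=v_\omega^{\mathrm T}Fv_\omega+\delta\sigma_w(F).$$
Then $Z_\omega\succeq O$. Since $v_\omega^{\mathrm T}Fv_\omega\ge0$ on $\Theta$, (2) gives $f_\omega\in\mathcal K$. The two identities in (10) yield
$$\sum_\omega b_\omega Z_\omega=F+\Big(\rho-\sum_\omega b_\omega\lambda_\omega\Big)I,\qquad f_\omega=\lambda_\omega+\rho+\delta\sigma_w(F)+\sum_{\omega'}b_{\omega'}d_{\omega\omega'},$$
where
$$d_{\omega\omega'}=v_\omega^{\mathrm T}(\hat T_{\omega'}-\hat T_\omega-R^-_{\omega'})v_\omega\le\lambda_{\max}(\hat T_{\omega'}-\hat T_\omega).$$
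Hence the identity in (6) holds for $F+\gamma I$ with
$$g=\gamma-\delta\sigma_w(F)-2\rho-\sum_{\omega,\omega'}b_\omega b_{\omega'}d_{\omega\omega'} .$$
By Lemma 2, $g\in\mathcal C_r$ provided that $\gamma-\delta\sigma_w(F)$ is at least
$$2\rho+\frac2\pi\Big(\frac{\ln m}{\eta r}+96\eta\sigma^2\Big)=\sqrt2\Big(\frac{22}\pi+\frac{16+192/\pi}{11}\Big)\sigma_w(F)\sqrt{\frac{\ln m}r}.$$
The numerical factor is less than $19.9$, which completes the proof. ∎

## IV. Examples

Throughout this section $0<\varepsilon\le1$ and $m\ge2$.

### A. Correlative sparsity

Suppose that the variables of each monomial lie in one of the cliques $I_1,\dots,I_h\subseteq\{1,\dots,p\}$. Assume the *running intersection property*: for each $j\ge2$, the set $I_j'=I_j\cap(I_1\cup\dots\cup I_{j-1})$ is contained in some $I_{\operatorname{pa}(j)}$ with $\operatorname{pa}(j)<j$. After discarding redundant cliques, $h\le p$.

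**Corollary 2:** Under these assumptions, let $\Theta\subseteq[-1,1]^p$ be a box, let $|I_j|\le k$ for all $j$, and let the monomials have total degree at most $d$. For any weights, there is an $\varepsilon$-approximation of size at most
$$t\Big(t^3+p\Big(\frac C\varepsilon\ln\frac{2d}\varepsilon\Big)^k\Big)m^{C/\varepsilon^2}.$$

*Proof:* Put $\delta=\varepsilon/2$. We construct a scalar $\delta$-approximation by discretization and dynamic programming, in the spirit of [11].

Let $y_j=(\delta/d)(1+\delta)^j$ for $0\le j\le J$, where $J$ is the least index with $y_J\ge\ln(1/\delta)$. Let $\Gamma_i$ consist of the endpoints of the $i$th interval of $\Theta$, together with those of the points $0,\pm1,\pm e^{-y_j}$ that lie in it. Then $|\Gamma_i|\le C\varepsilon^{-1}\ln(2d/\varepsilon)$.

Given $\theta\in\Theta$, round each coordinate outside $\Gamma_i$ away from zero to the next point of $\Gamma_i$, and call the result $\tilde\theta$. We claim that $|\theta^\alpha-\tilde\theta^\alpha|\le\delta$ for $\alpha\in S$. The two numbers have the same sign, and $|\theta^\alpha|\le|\tilde\theta^\alpha|$. If $|\theta_i|\le e^{-y_J}$ for some $i$ with $\alpha_i>0$, then $|\tilde\theta^\alpha|\le\delta$ and the claim holds. Otherwise, every such $i$ satisfies
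$$-\ln|\theta_i|\le-(1+\delta)\ln|\tilde\theta_i|+\delta/d .$$
Writing $|\tilde\theta^\alpha|=e^{-y}$, the difference is then at most $\delta(1+y)e^{-y}\le\delta$.

By the claim and (2), the set
$$\mathcal K=\Big\{f\in\mathcal P^1:\ f\ge\delta\sum_{\alpha\in S}|f_\alpha|\ \text{ on }\Gamma_1\times\dots\times\Gamma_p\Big\}$$
is a scalar $\delta$-approximation.

To describe it, assign each term of $f$ to a clique, so that $f=\sum_jf^{(j)}(\theta_{I_j})$. Introduce an unknown function $\phi_j$ on the grid of $I'_j$ for each $j\ge2$, and an unknown constant $\phi_1\ge\delta\sum_\alpha|f_\alpha|$. Impose
$$f^{(j)}+\sum_{i:\operatorname{pa}(i)=j}\phi_i\ge\phi_j\quad\text{on the grid of }I_j,\qquad j=1,\dots,h .$$
Adding these inequalities gives $f\ge\phi_1$ on the full grid. Conversely, for $j=h,\dots,1$, define $\phi_j$ by minimizing the left side over the variables in $I_j\setminus I_j'$, where $I_1'=\emptyset$. These variables occur in no earlier clique, so $\phi_1$ is the minimum of $f$ on the grid. Thus $\operatorname{size}\mathcal K\le2t+1+p\max_i|\Gamma_i|^k$, and Theorem 1 applies. ∎

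The sparse SOS cones of [9], [10] can also serve as $\mathcal K$, and Theorem 1 adds $20\sqrt{\ln m/r}$ to whatever accuracy they attain. There is no conflict with the counterexample in [13], because the polynomials $b_\omega$ couple different cliques.

### B. Affine uncertainty in a box or a ball

**Corollary 3:** Consider $F(\theta)=F_0+\sum_{i=1}^p\theta_iF_i$.

(a) If $\Theta=[-1,1]^p$, then for any weights there is an $\varepsilon$-approximation of size at most $p^4m^{C/\varepsilon^2}$.

(b) If $\Theta$ is the Euclidean unit ball, there is a set of size at most $p^8m^{C/\varepsilon^2}$ that satisfies Definition 1 with $\sigma_w(F)$ replaced by the smaller quantity $\|\sum_iF_i^2\|^{1/2}$.

*Proof:* For (a), use the scalar $0$-approximation $\{f:f_0\ge\sum_i|f_i|\}$.

For (b), take vectors $\xi_1,\dots,\xi_n\in\{\pm1\}^p$, with $n\le Cp^2$, such that the coordinates of a uniformly chosen $\xi_j$ are four-wise independent uniform signs [23]. The second moment of $\xi_j^{\mathrm T}y$ is $\|y\|^2$ and its fourth moment is at most $3\|y\|^4$. As in [24], Hölder's inequality gives
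$$\frac1n\sum_j|\xi_j^{\mathrm T}y|\ge\frac{\|y\|}{\sqrt3}.$$
Comparing support functions, the image of $[-1,1]^n$ under $L\vartheta=(\sqrt3/n)\sum_j\vartheta_j\xi_j$ contains the unit ball. Hence $L$ maps
$$\Theta'=\{\vartheta\in[-1,1]^n:\|L\vartheta\|\le1\}$$
onto the ball.

By convex duality, $f_0+f^{\mathrm T}\vartheta\ge0$ on $\Theta'$ exactly when $f_0\ge\|f-L^{\mathrm T}y\|_1+\|y\|$ for some $y$. This is a scalar $0$-approximation of size $O(p^2)$. With uniform weights,
$$\sigma_w(F\circ L)^2=\Big\|\frac3n\sum_j\Big(\sum_i\xi_{ji}F_i\Big)^2\Big\|=3\Big\|\sum_iF_i^2\Big\| .$$
Apply Theorem 1 on $\Theta'$ with accuracy $\varepsilon/\sqrt3$, and require $F\circ L$ to belong to the resulting set. ∎

For instance, let $A$ have rows $a_i^{\mathrm T}$, and minimize $x$ with $F_0=xI$ and $F_i=-a_ia_i^{\mathrm T}$. Part (b) gives an SDP that bounds $\|A\|_{2\to4}^2$ from above within $\varepsilon\|A\|_{2\to2}\|A\|_{2\to\infty}$, and whose size is polynomial for fixed $\varepsilon$. The SOS relaxation used in [15] for this type of guarantee has quasi-polynomial size.

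## V. A Lower Bound on the Size

In the setting of Corollary 3(a) the scalar problem is trivial. The next theorem therefore measures the cost of the matrix structure itself.

**Theorem 2:** There are constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $m\ge\varepsilon^{-2}$ and $p\ge\varepsilon^{-2}\ln m$. For affine dependence on $\theta\in[-1,1]^p$ and uniform weights, every $\varepsilon$-approximation has size at least
$$m^{\,c/(\varepsilon^2\ln(1/\varepsilon))}.$$

The *psd rank* of a nonnegative matrix is the least $s$ such that its entries can be written as $\operatorname{tr}(U_iV_j)$ with $U_i,V_j\succeq O$ of order $s$. We use two known results.

**Proposition 1 ([25]; see also [21, Theorem 2.4]):** Suppose that points $F_i$ belong to a set of size $s$, and that affine functions $\Lambda_j$ are nonnegative on this set. Then the matrix $(\Lambda_j(F_i))$ has psd rank at most $s+1$.

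**Proposition 2 ([21, Main Theorem 2], in factorization form):** There are a positive integer $L$ and a constant $c_0>0$ such that the following holds for every sufficiently large multiple $M$ of $L$. There are $M$ linear forms over $\mathbb F_2$, each in three variables and with every variable occurring in $L$ forms, for which the matrix
$$\big(\tfrac78M-\operatorname{sat}_\beta(y)\big)_{\beta,y} \tag{11}$$
has psd rank at least $e^{c_0M}$. Here $\operatorname{sat}_\beta(y)$ counts the equations with right-hand side $\beta\in\mathbb F_2^M$ that the assignment $y$ satisfies. The columns are all assignments, and the rows are those $\beta$ with $\max_y\operatorname{sat}_\beta(y)\le\frac34M$.

We also need matrices that represent the Euclidean norm and have a small sum of squares. They are the standard creation and annihilation operators.

**Lemma 3:** If $\ell\ge1$ and $m\ge\binom{n+\ell}\ell$, there is a linear map $B$ from $\mathbb R^n$ to the symmetric $m\times m$ matrices such that
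$$\lambda_{\max}B(y)=\sqrt\ell\,\|y\|,\qquad \sum_{i=1}^nB(Qe_i)^2\preceq\|Q\|^2(n+\ell)I$$
for all $y$ and all symmetric $Q$. Here the $e_i$ are the coordinate vectors.

*Proof:* Give the polynomials in $\xi\in\mathbb R^n$ the rotation-invariant inner product in which the monomials are orthogonal and $\xi^\alpha$ has squared norm $\alpha!$. Multiplication by $\xi_i$ is then adjoint to $\partial_i$. On pairs $(f,g)$ of forms of degrees $\ell-1$ and $\ell$, define
$$B(y)(f,g)=\big(y^{\mathrm T}\nabla g,\ (y^{\mathrm T}\xi)f\big).$$
This operator is symmetric, and its spectrum is symmetric about zero. The operator $B(e_1)^2$ is diagonal on monomials, with largest eigenvalue $\ell$. Rotation invariance gives the first assertion.

By Euler's identity, $\sum_iB(e_i)^2$ acts as $n+\ell-1$ and $\ell$ on the two components. The sum $\sum_iB(Qe_i)^2$ does not depend on the orthonormal basis, and an eigenbasis of $Q$ gives the second assertion. Pad with zeros to order $m$. ∎

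*Proof of Theorem 2:* Put $\Delta=24L$, $\kappa=4\Delta^2$, and
$$k=(640\kappa\varepsilon)^{-2},\qquad \ell=\Big\lfloor\frac{\ln m}{\ln(e(k+1))}\Big\rfloor .$$
Let $n=8M$ be the largest multiple of $8L$ not exceeding $k\ell$. For small $\varepsilon_0$ we have $k\ge16L$ and $e(k+1)\le\varepsilon^{-2}\le m$. Hence $\ell\ge1$, and
$$\ell\ge\frac{\ln m}{4\ln(1/\varepsilon)},\qquad \ell\le\frac{k\ell}2\le n\le k\ell\le p,\qquad \binom{n+\ell}\ell\le(e(k+1))^\ell\le m. \tag{12}$$
Since $M\ge k/16$, Proposition 2 applies when $\varepsilon_0$ is small.

Form the conflict graph [26] of that system. Its $n$ vertices are the pairs consisting of an equation and an assignment of its three variables. Two vertices are adjacent when they disagree on a variable. Let $A$ be the adjacency matrix; all degrees are at most $\Delta$.

Each full assignment $y$ determines a stable set with incidence vector $\chi(y)$, and every stable set is contained in one of these. For a row $\beta$ of (11), let $a_\beta\in\{0,1\}^n$ mark the local assignments that satisfy their equation. Then $a_\beta^{\mathrm T}\chi(y)=\operatorname{sat}_\beta(y)$. Deleting one endpoint of every edge within a vertex set leaves a stable set, so
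$$a_\beta^{\mathrm T}\chi-\tfrac12\chi^{\mathrm T}A\chi\le\tfrac34M\qquad\text{for all }\chi\in\{0,1\}^n. \tag{13}$$

For $\vartheta\in[-1,1]^n$, put $\chi=(\mathbf1+\vartheta)/2$. The function $l(\vartheta)=\frac12\chi^{\mathrm T}A\chi-\frac18\vartheta^{\mathrm T}A\vartheta$ is affine. With $Q=(I-A/(4\kappa))^{1/2}$, define the affine matrix function
$$F^\beta(\vartheta)=\big(\tfrac34M-a_\beta^{\mathrm T}\chi+l(\vartheta)+\kappa n\big)I-\kappa\sqrt{n/\ell}\;B(Q\vartheta).$$
At a vertex $\vartheta$ of the cube, put $\tau=\vartheta^{\mathrm T}A\vartheta/(4\kappa n)$, so that $|\tau|\le\Delta/(4\kappa)$. Lemma 3 gives
$$\lambda_{\min}F^\beta(\vartheta)=\tfrac34M-a_\beta^{\mathrm T}\chi+\tfrac12\chi^{\mathrm T}A\chi+d(\vartheta), \tag{14}$$
where
$$0\le d(\vartheta):=\kappa n\Big(1-\frac\tau2-\sqrt{1-\tau}\Big)\le\frac{\kappa n\tau^2}2\le\frac M{16}.$$
By (13), $F^\beta$ is positive semidefinite at all vertices, and hence on the cube.

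The coefficient of $\vartheta_i$ is $F^\beta_i=c_iI-\kappa\sqrt{n/\ell}\,B(Qe_i)$, with $|c_i|\le\kappa$. Since $\|Q\|^2\le2$ and $\ell\le n$, Lemma 3 gives
$$\Big\|\sum_i(F^\beta_i)^2\Big\|\le2\kappa^2n+8\kappa^2n^2/\ell\le10\kappa^2n^2/\ell .$$
Regard $F^\beta$ as a function of $\theta\in[-1,1]^p$ by letting each $\vartheta_i$ be the average of its own group of $\lfloor p/n\rfloor$ parameters. With uniform weights,
$$\sigma_w(F^\beta)^2\le2n\cdot10\kappa^2n^2/\ell,\qquad\text{so}\qquad \varepsilon\sigma_w(F^\beta)\le5\kappa\varepsilon n\sqrt k=\frac M{16}.$$
Every $\varepsilon$-approximation $\mathcal M$ therefore contains $F^\beta+\frac M{16}I$.

For an assignment $y$, let $\vartheta_y=2\chi(y)-\mathbf 1$, and choose $\theta_y\in[-1,1]^p$ with these group averages. Let $v_y$ be a unit eigenvector of $B(Q\vartheta_y)$ for its largest eigenvalue; it does not depend on $\beta$. The affine function
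$$\Lambda_y(F)=v_y^{\mathrm T}F(\theta_y)v_y+\tfrac M{16}-d(\vartheta_y)$$
is nonnegative on $\mathcal M$. By (14), its value at $F^\beta+\frac M{16}I$ is exactly the $(\beta,y)$ entry of (11).

Propositions 1 and 2 now give $\operatorname{size}\mathcal M\ge e^{c_0M}-1$. By (12), $M\ge k\ln m/(64\ln(1/\varepsilon))$, and the theorem follows. ∎

## VI. Conclusion

At fixed additive accuracy and with weights fixed in advance, robust matrix constraints have safe approximations of polynomial size exactly when the corresponding scalar constraints do. In particular, correlative sparsity can be exploited for robust SDPs with an error bound and without exponential dependence on the number of parameters or the matrix size.

These are complexity results. The constant in the exponent is large, and we make no claim of practical efficiency. It remains open whether the factor $\log(1/\varepsilon)$ between the exponents in Theorems 1 and 2 can be removed.
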